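# Finite Crosspoint Buffers Give Memoryless Backpressure Exactly 100% Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crosspoint buffered switch can reach 100% throughput with a distributed scheduler whose ports remember a matching and follow a common sequence of permutations. Backpressure needs neither, but its known guarantees fall short of 100% at every finite buffer size. We show that the shortfall vanishes at a finite size that depends only on the number of ports $N$. From that size on, backpressure stabilizes all admissible Bernoulli traffic, provided the inputs know the largest queue length up to an additive constant. For a fixed switch, the mean backlog at load $1-\epsilon$ is $O(1/\epsilon)$. The same holds in every network with fixed routes, per-flow buffers and deterministic service. Our bound on the buffer size is $2^{O(N^4\log N)}$ in general. It is $1000N^5/\gamma$ if the ports are equally loaded, each crosspoint carries at least a fraction $\gamma$ of the port load, and the largest queue length is known exactly.

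## I. Introduction

Crosspoint buffers let the inputs and outputs of a switch make their decisions separately. The simplest use of this freedom is a *memoryless* scheduler, in which a port looks at the present queue and buffer lengths and picks a cell.

Simple independent arbiters achieve 100% throughput under uniform traffic [2], or with a speedup of two [3]. For general traffic without speedup, the natural candidate is backpressure [4]. Giaccone, Leonardi and Shah [5] adapted it to finite internal buffers, with guarantees that approach 100% as the buffers grow. Later work on networks obtained performance gaps inversely proportional to the buffer size [6], and drop rates exponentially small in it [7]. None of these bounds reaches zero at a finite size.

Ye, Shen and Panwar [1] motivate their algorithm, DISQUO, by this apparent need for infinite buffers. They observe that buffer occupancy can pass messages implicitly, and they obtain 100% throughput with one-cell buffers. In return, the ports store the previous matching and share a permutation in every slot. The inputs also use one global number, the largest queue length $Q_{\max}$.

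In DISQUO the buffers carry messages about a state kept in the ports. We ask whether finite buffers can hold that state themselves. Given the same global number, can plain backpressure lose no throughput at all? For i.i.d. Bernoulli arrivals, we prove the following.

- It can, once the buffers reach a size that is independent of the traffic. This holds in every network with fixed routes, per-flow buffers and deterministic service (Theorem 1). To our knowledge, this is the first such guarantee for backpressure.
- If input queues have capacity $L$, no global number is needed. With the crosspoint buffers fixed, the loss rate then decays exponentially in $L$ (Theorem 1).
- Buffers of polynomial size suffice for the three Bernoulli traffic patterns simulated in [1], at every load below one (Theorem 2).
- It is conjectured in [1] that DISQUO remains stable without $Q_{\max}$. The analogue for backpressure is false. For $N\ge5$, with random ties at the outputs, no bounded nondecreasing weight function of the local queue length gives 100% throughput (Theorem 3).

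Our buffer sizes are far larger than that of DISQUO, and we do not propose them for hardware. The result is that they need not grow with the load.

The occupancies in backpressure act as Lagrange multipliers [8]. Finite buffers store them with finite precision, and a quadratic Lyapunov function counts the resulting error as lost throughput. We use a norm whose gradient is unaffected by small errors. Its construction follows the induction on dimension behind the perceptron cycling theorem [9] and the invariant sets of Adler et al. [10]. The closest queueing result we know is the sensitivity bound for MaxWeight with unbounded queues in [11].

Section II gives the preliminaries. Section III presents the algorithm and proves stability. Section IV treats particular traffic patterns and local weights, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$.

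### A. Two Known Bounds

**Lemma 1** (Hoffman [12]). *For every matrix $A$ there is a constant $H$ with the following property. For any $b$ such that $\{y:Ay\le b\}$ is nonempty, the distance from any $x$ to this set is at most $H\|(Ax-b)_+\|_\infty$.*

If $A$ has $d$ columns and entries in $\{-2,\dots,2\}$, Cramer's rule gives $H\le2^{O(d\log d)}$.

**Lemma 2** (Hajek [13]). *Let $\Phi(n)$ be an adapted process with increments bounded in absolute value by $J$, and with $\Phi(0)\le b$. Suppose its conditional drift is at most $-\alpha$ whenever $\Phi(n)\ge b$, where $0<\alpha\le1$. Then for all $n$ and $y\ge0$,*
$$\Pr\{\Phi(n)\ge b+y\}\le C\alpha^{-2}e^{-c\alpha y},$$
*where $C,c>0$ depend only on $J$.*

### B. A Norm That Ignores Small Errors

**Lemma 3.** *Let $\mathcal V\subset\mathbb R^d$ be finite. There are $\delta\in(0,1]$ and a norm $V$, twice continuously differentiable away from the origin, such that $\delta\|q\|\le V(q)\le\|q\|$ and*
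$$\langle q,v\rangle\le\delta\|q\|\quad\Longrightarrow\quad\langle\nabla V(q),v\rangle\le0 \tag{1}$$
*for all $q\ne0$ and $v\in\mathcal V$. If $\mathcal V\subset\{-2,\dots,2\}^d$, one can take $1/\delta\le2^{O(d^2\log d)}$.*

The proof is in Appendix A.

## III. A Memoryless Algorithm for a Crosspoint Buffered Switch

### A. Switch and Network Model

Input $i$ of an $N\times N$ switch keeps a virtual output queue (VOQ) of length $Q_{ij}$ for output $j$. Crosspoint $(i,j)$ holds $B_{ij}\le K$ cells. In each slot, each input may move one cell into its row of buffers, and each output may remove one from its column. All decisions use the state at the start of the slot, and arrivals join at its end.

The proof applies to a more general network. There are $F$ flows. Flow $f$ enters an ingress queue $Q_f$ and then crosses a fixed chain of its own internal buffers. There are $m$ internal buffers in all, with occupancy vector $B$.

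A *schedule* $S$ is a set of queues and buffers, each of which forwards one cell. The family of allowed schedules is fixed, contains all singletons, and is closed under taking subsets. Let $d(S)\in\{0,1\}^F$ be the departures from the ingress queues, and let $a(S)\in\{-1,0,1\}^m$ be the change in $B$. The capacity region and its support function are
$$\Lambda=\{x:(x,0)\in\operatorname{conv}\{(d(S),a(S))\}_S\},\qquad h(w)=\max_{x\in\Lambda}\langle w,x\rangle .$$
For the switch, $F=m=N^2$ and $\Lambda$ is the set of doubly substochastic matrices.

The system starts empty. The arrival vectors $A(n)\in\{0,1\}^F$ are i.i.d. over slots with mean $\lambda$. Their coordinates may be dependent.

**Definition 1.** Traffic is *admissible* if $\lambda\in(1-\epsilon)\Lambda$ for some $\epsilon\in(0,1)$. The system is *stable* if $\sup_nE\|Q(n)\|<\infty$.

### B. Scheduling Algorithm

Given a normalizer $M(n)\ge\max\{Q_{\max}(n),1\}$, define the weights
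$$w(n)=KQ(n)/M(n).$$

> **Input algorithm.** Input $i$ finds a $j$ that maximizes $w_{ij}-B_{ij}$. If this value is positive, it sends a cell to crosspoint $(i,j)$.
>
> **Output algorithm.** Output $j$ serves a longest nonempty buffer in its column.

Ties are broken arbitrarily, without knowledge of future arrivals. This is backpressure with rescaled ingress queues, a rule of the kind studied in [5]. We claim no novelty for the rule itself.

In a general network, the algorithm maximizes the *pressure*
$$P(S;w,B)=\langle w,d(S)\rangle-\langle B,a(S)\rangle .$$
Give each ingress queue the height $w_f$, each buffer its occupancy as height, and each exit the height zero. The pressure is the sum of the height differences across the scheduled transfers. We omit transfers whose difference is not positive. Hence no empty queue is served and no buffer exceeds $K$.

Write $P^*(w,B)=\max_SP(S;w,B)$. Call $S$ *$c$-optimal* at $(w,B)$ if its pressure is at least $P^*(w,B)-c$.

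### C. Discussion and Example

The ports use no past schedule, slot counter or shared randomness. The normalizer may be out of date. The slow broadcast described in [1] estimates $Q_{\max}$ to within $2N$, which is enough for Theorem 1 after adding $2N$ to the estimate.

To see why a scheduling error need not cost throughput, take a $2\times2$ switch whose four VOQs are long and nearly equal. A coarse comparison may select the lighter perfect matching, but it will not select a single edge. No port idles, although $\|Q\|$ may increase. In a large switch, near ties of many different sizes overlap. Lemma 3 handles all of them at once.

### D. Cycles of the Buffer State

When the queues are long, $w$ changes slowly while $B$ moves in a finite set. We first study this motion with $w$ frozen.

**Definition 2.** A *$w$-cycle* is a sequence $B_0,\dots,B_T=B_0$ in $\{0,\dots,K\}^m$, with $T\ge1$, such that $B_{t+1}=B_t+a(S_t)$ and $S_t$ is 1-optimal at $(w,B_t)$. Its *rate* is $x=T^{-1}\sum_{t<T}d(S_t)$.

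The rate lies in $\Lambda$, since the changes in $B$ sum to zero. Put $\bar a=\max_S\|a(S)\|$ and $c_0=1+\bar a^2/2$. For the switch, $c_0\le N+1$.

**Lemma 4.** *There is a constant $R$, depending on the network but not on $K$ or $w$, such that the rate $x$ of every $w$-cycle satisfies:*

*(i) $\langle w,x\rangle\ge h(w)-c_0$;*

*(ii) $\langle w',x\rangle=h(w')$ for some $w'$ with $\|w'-w\|\le R$.*

Part (i) is the usual estimate, which leads to a throughput gap of order $1/K$. It permits a bad schedule in a small fraction of the slots. Part (ii) excludes this.

*Proof.* Write $a_t=a(S_t)$. Summing the changes in $\|B_t\|^2$ around the cycle gives $-\sum_t\langle B_t,a_t\rangle=\frac12\sum_t\|a_t\|^2$. Therefore
$$\frac1T\sum_tP^*(w,B_t)\le\langle w,x\rangle+c_0 . \tag{2}$$
Every point of $\Lambda$ comes from a mixture of schedules with zero mean change in $B$. So $P^*(w,B)\ge h(w)\ge\langle w,x\rangle$ for every real vector $B$. With (2), this proves (i).

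The polyhedral function $P^*(w,\cdot)$ is bounded below, so it attains its minimum on $\mathbb R^m$. By (2), its value at some state of the cycle is within $c_0$ of that minimum. Relabel this state as $B_0$. The minimizers are described by inequalities whose matrix has rows $-a(S)$. Lemma 1 gives a minimizer $B^*$ with $\|B_0-B^*\|\le H_1c_0$, where $H_1$ depends only on the network.

We show that the entire cycle stays near $B^*$. Let $S^*$ be any optimal schedule at $(w,B^*)$. Adding the optimality inequalities for $S_t$ and $S^*$ gives
$$\langle B_t-B^*,\,a_t-a(S^*)\rangle\le1 .$$
Thus $y=B_{t+1}-B^*$ satisfies $\langle y,a_t-a(S^*)\rangle\le1+2\bar a^2\le4c_0$.

Take $V_1,\delta_1$ from Lemma 3 for the set of differences $a(S)-a(S')$. If $\|y\|\ge4c_0/\delta_1$, then
$$\langle\nabla V_1(y),\,a_t-a(S^*)\rangle\le0$$
for every such $S^*$. Since $B^*$ is a minimizer, zero is a convex combination of the vectors $a(S^*)$. Hence $\langle\nabla V_1(y),a_t\rangle\le0$, and convexity gives $V_1(y)\le V_1(y-a_t)=V_1(B_t-B^*)$. By induction on $t$,
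$$\|B_t-B^*\|\le R_1:=\delta_1^{-1}\max\{H_1c_0,\,4c_0/\delta_1\}.$$

Every $S_t$ is therefore $(1+2\bar aR_1)$-optimal at the single point $(w,B^*)$. The pairs $(w',B')$ at which all the $S_t$ are exactly optimal form a polyhedral cone containing the origin. Only finitely many such cones can occur. Lemma 1 gives a pair in this cone within distance $R=H_2(1+2\bar aR_1)$ of $(w,B^*)$, where $H_2$ depends only on the network. Averaging over the cycle,
$$\langle w',x\rangle=P^*(w',B')\ge h(w').$$
As $x\in\Lambda$, this proves (ii). ∎

From now on, let $V,\delta$ be given by Lemma 3 for the set consisting of all differences of vertices of $\Lambda$ and the negative unit vectors $-e_f$. Define
$$g=\nabla V,\qquad K_0=(R+1)\operatorname{diam}(\Lambda)/\delta,\qquad K^*=4K_0/\delta .$$
The function $g$ is invariant under positive scaling.

Let $q\ge0$ be nonzero. Applying (1) to $-e_f$ gives $g(q)\ge0$. The identity $\langle g(q),q\rangle=V(q)$ gives $\|g(q)\|\ge\delta$. Since $\Lambda$ contains a positive multiple of every $e_f$, there is a constant $c_1>0$, depending only on the network, such that
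$$g(q)\ge0,\qquad h(g(q))\ge c_1 . \tag{3}$$

**Lemma 5.** *Suppose $\|\tilde w\|\ge K_0$ and $\|\tilde w-w\|\le1$. Let $x$ be the rate of a $w$-cycle, or a maximizer of $\langle w,\cdot\rangle$ on $\Lambda$. Then $\langle g(\tilde w),x\rangle=h(g(\tilde w))$.*

*Proof.* In both cases, $x$ is a convex combination of vertices that are optimal for some $w'$ with $\|w'-\tilde w\|\le R+1$. For such a vertex $y$ and any vertex $y'$,
$$\langle\tilde w,y'-y\rangle\le(R+1)\operatorname{diam}(\Lambda)\le\delta\|\tilde w\|.$$
By (1), $\langle g(\tilde w),y'-y\rangle\le0$. ∎

### E. Changing Weights

Let $G(w)=\chi(\|w\|)g(w)$, where $\chi$ is zero on $[0,K_0]$, one on $[2K_0,\infty)$, and linear in between. Set $G(0)=0$. Then $G$ is bounded and Lipschitz. Define the shortfall in slot $n$ and the change in the weights by
$$r(n)=h(G(w(n)))-\langle G(w(n)),d(S(n))\rangle,\qquad\Delta(n)=\|w(n+1)-w(n)\|_1 .$$

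**Lemma 6.** *There is a constant $C_1$, depending only on the network and $K$, such that on every sample path and for all $s<t$,*
$$\sum_{n=s}^{t-1}r(n)\le C_1\Big(1+\sum_{n=s}^{t-1}\Delta(n)\Big).$$

*Proof.* Split the slots greedily into consecutive pieces, within each of which the total $\ell_1$ variation of the weights is at most one. There are at most $1+\sum_n\Delta(n)$ pieces, so it suffices to bound the sum over one piece.

Let $w$ be the first weight vector of the piece. Each $S(n)$ in the piece is 1-optimal at $(w,B(n))$. Let $x^\circ$ maximize $\langle w,\cdot\rangle$ on $\Lambda$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $G(w(n))$ in the piece. Lemma 5 gives
$$r(n)=\langle G(w(n)),\,\Pi(x^\circ-d(S(n)))\rangle ,$$
and also $\Pi(x^\circ-x)=0$ for the rate $x$ of every $w$-cycle.

From any initial part of the walk $B(n)$ in the piece, we can delete $w$-cycles until fewer than $(K+1)^m$ steps remain. Deleted cycles contribute zero to $\sum_n\Pi(x^\circ-d(S(n)))$. All partial sums of this series are therefore bounded by a constant. The sequence $G(w(n))$ is bounded and has bounded variation on the piece. Summation by parts completes the proof. ∎

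### F. System Stability

**Theorem 1.** *Consider a network as in Section III-A, with $K\ge K^*$ and i.i.d. Bernoulli arrivals of rate $\lambda\in(1-\epsilon)\Lambda$.*

*(a) Suppose $M(n)$ is determined by the past and $M(n)\le Q_{\max}(n)+\kappa$ for a constant $\kappa\ge1$. Then the system is stable, and*
$$\limsup_{T\to\infty}\frac1T\sum_{n<T}E\|Q(n)\|\le C/\epsilon .$$

*(b) Suppose instead that each ingress queue has capacity $L$, excess arrivals are dropped, and $M(n)=L$. If $L\ge C/\epsilon$, the probability of a drop in any given slot is at most $C\epsilon^{-2}e^{-c\epsilon L}$.*

*The constants $C,c>0$ depend only on the network, $K$ and $\kappa$. The threshold $K^*$ depends only on the network. For the $N\times N$ switch, $K^*\le2^{O(N^4\log N)}$.*

*Proof.* Set $Y(0)=0$ and $Y(n+1)=(Y(n)+r(n)-C_1\Delta(n))_+$. Lemma 6 gives $0\le Y(n)\le C_1$. The process
$$\Phi(n)=V(Q(n))+C_1-Y(n)$$
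has bounded increments and lies between $V(Q(n))$ and $V(Q(n))+C_1$.

Suppose $\|w(n)\|\ge2K_0$, so that $G(w(n))=g(Q(n))$. In both cases of the theorem, $Q$ and $M$ have bounded increments and $M\ge Q_{\max}$. Hence $\Delta(n)\le C/\|Q(n)\|$. By homogeneity, the Hessian of $V$ at $q$ has norm at most $C/\|q\|$. Thus
$$V(Q(n+1))-V(Q(n))\le\langle g(Q(n)),A(n)-d(S(n))\rangle+C/\|Q(n)\| .$$
This remains true when arrivals are dropped, because $g(Q(n))\ge0$.

The conditional mean of the inner product is at most $r(n)-\epsilon h(g(Q(n)))$. Also $Y(n+1)-Y(n)\ge r(n)-C_1\Delta(n)$. The terms $r(n)$ cancel, and (3) gives
$$E[\Phi(n+1)-\Phi(n)\mid\mathcal F_n]\le-c_1\epsilon+C/\|Q(n)\| , \tag{4}$$
where $\mathcal F_n$ is the history up to the start of slot $n$.

In case (a), $Q_{\max}(n)\ge\kappa$ implies $\|w(n)\|\ge K/2\ge2K_0$. So (4) holds outside a bounded set, and Lemma 2 gives stability. It also follows that, in every state,
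$$E[\Phi(n+1)^2-\Phi(n)^2\mid\mathcal F_n]\le-2c_1\epsilon\,\Phi(n)+C .$$
Summing over $n$ and using $\Phi\ge\delta\|Q\|$ gives the backlog bound.

In case (b), $\Phi(n)\ge\delta L/2+C_1$ implies $\|Q(n)\|\ge\delta L/2$, and hence $\|w(n)\|\ge K\delta/2\ge2K_0$. For $L\ge C/\epsilon$, the drift above this level is at most $-c_1\epsilon/2$. A drop requires a full ingress queue, which implies $\Phi(n)\ge\delta L$. Lemma 2 gives the stated probability.

For the switch, the vertices of $\Lambda$ are matchings. Every use of Lemmas 1 and 3 then involves entries in $\{-2,\dots,2\}$ and dimension at most $2N^2$. This gives the bound on $K^*$. ∎

The order $1/\epsilon$ cannot be improved for $N\ge2$. Even an output-queued switch has backlog of this order under uniform traffic with independent inputs.

The stability criterion used in [1], taken from [14], requires an approximation ratio that tends to one. For a switch, a fixed ratio is enough.

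**Corollary 1.** *In a bufferless $N\times N$ switch, suppose every slot serves a matching whose queue-length weight is at least $1-\delta/\sqrt N$ times the maximum. Then every admissible Bernoulli traffic is stable.*

*Proof.* Let $y$ be the matching of actual departures and $y'$ any matching. Then $\langle Q,y'-y\rangle\le\delta h(Q)/\sqrt N\le\delta\|Q\|$. By (1), $y$ maximizes $\langle g(Q),\cdot\rangle$ on $\Lambda$ whenever $Q\ne0$. So (4) holds with $\Phi=V(Q)$. ∎

## IV. Traffic Patterns and Local Weights

### A. Equally Loaded Ports

In this subsection we consider the switch with $M(n)=\max\{Q_{\max}(n),1\}$. A *line* is a row or column of a matrix.

**Lemma 7.** *Let $W:\mathbb R^F\to\mathbb R$ be convex and positively homogeneous, with $W(q)\ge\|q\|_\infty$ for $q\ge0$, and let $\alpha>0$. Suppose that at every $w\ge0$ with $\|w\|_\infty=K$, some subgradient $\xi$ of $W$ satisfies $\langle\xi,\lambda-x\rangle\le-\alpha$ for the rates $x$ of all $w$-cycles. Then the system is stable.*

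*Proof.* Fix $T$. If $Q_{\max}(n)$ is large enough, all weights in the next $T$ slots are within $\ell_1$ distance one of $w=w(n+T)$. By homogeneity, the given subgradient at $w$ is also a subgradient at $Q(n+T)$. Subgradients of $W$ are bounded. Convexity and the deletion of cycles, as in Lemma 6, give
$$W(Q(n+T))-W(Q(n))\le C\Big\|\sum_{t=n}^{n+T-1}(A(t)-\lambda)\Big\|-\alpha T+C,$$
with $C$ independent of $T$. The conditional mean is $O(\sqrt T)-\alpha T$, which is negative for large $T$. Apply Lemma 2 at multiples of $T$. ∎

**Lemma 8.** *Let $w\ge0$ have largest entry $K$. Suppose $|w_{ij}-u_i-p_j|\le\eta$ for all $i,j$, where $u,p\ge0$ and $1\le\eta<K/(120N^3)$. Then a port whose line has the largest sum in $w$ is never idle in a $w$-cycle.*

The proof is in Appendix B.

**Theorem 2.** *Let $\nu$ be doubly stochastic, with all entries at least $\gamma>0$. If $K\ge1000N^5/\gamma$, the switch is stable under Bernoulli traffic of rate $(1-\epsilon)\nu$ for every $\epsilon\in(0,1)$.*

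*Proof.* First let $\epsilon\ge\gamma/(2\sqrt N)$. By Lemma 4(i) and $h(w)\ge K$,
$$\langle w,\lambda-x\rangle\le-\epsilon K+N+1\le-\epsilon K/2 .$$
Lemma 7 applies with the Euclidean norm.

Otherwise $\|\lambda-\nu\|\le\epsilon\sqrt N\le\gamma/2$. We use the cone and the perturbation argument of Maguluri and Srikant [15]. Write $q=q_\parallel+q_\perp$, where $q_\parallel$ is the projection of $q$ onto $\{(u_i+p_j):u,p\ge0\}$. Then $q_\perp$ is orthogonal to $q_\parallel$ and has nonpositive line sums. Let $\sigma(q)$ be the largest line sum of $q$, and define
$$W(q)=\max\{\sigma(q),\ \Gamma\|q_\perp\|\},\qquad\Gamma=121N^4 .$$

Suppose the second term attains the maximum at $w$, so that $\|w_\perp\|\ge K/\Gamma$. Put $e=w_\perp/\|w_\perp\|$. Then $\Gamma e$ is a subgradient and $\nu+\gamma e\in\Lambda$. Lemma 4(i) gives
$$\langle w,\nu-x\rangle\le-\gamma\|w_\perp\|+N+1 .$$
Since $\nu$ is doubly stochastic, $\langle w_\parallel,\nu-x\rangle\ge0$. Hence
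$$\langle e,\lambda-x\rangle\le-\gamma/2+(N+1)\Gamma/K\le-\gamma/4 .$$

Suppose the first term attains the maximum. Then $\|w_\perp\|\le NK/\Gamma$, and Lemma 8 applies with $\eta=NK/\Gamma$. The indicator $\xi$ of a largest line is a subgradient, and that line has sum one in $x$. So $\langle\xi,\lambda-x\rangle=-\epsilon$.

Lemma 7 now gives stability. ∎

The uniform and hot-spot ($\omega=1/2$) patterns of [1] have $\gamma=\Omega(1/N)$, and the lin-diagonal pattern has $\gamma=\Omega(1/N^2)$. Buffers of $O(N^6)$ and $O(N^7)$ cells, respectively, suffice at all loads below one.

### B. Impact of the Global Maximum

**Theorem 3.** *Let $N\ge5$ and let $K$ be arbitrary. Replace the weights by $w_{ij}=\varphi(Q_{ij})$, where $\varphi$ is nondecreasing, $\varphi(0)=0$ and $\varphi\le K$. Let the outputs break ties uniformly at random. Then some admissible Bernoulli traffic makes the expected backlog grow linearly.*

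*Proof.* The case $\varphi\equiv0$ is trivial. Otherwise let $k=\lceil\sup\varphi\rceil$, and choose an integer $q_0$ with $\varphi(q_0)>k-1$. No buffer exceeds $k$.

Input 1 sends at rate $(1-\epsilon)/2$ to each of outputs 1 and 2. Inputs 2 and 3 send only to output 1, and inputs 4 and 5 only to output 2, each at rate $1/5$. The inputs are independent, and each receives at most one cell per slot.

Let $T=8q_0+6k+1$. Consider the event that, for $T$ slots, inputs 2 to 5 receive a cell in every slot and input 1 loses every tie. From any state, its probability is at least $\theta=(4\cdot5^4)^{-T}$. On this event,
$$\Theta=\sum_{i=2,3}\big(2\min\{Q_{i1},q_0\}+\min\{B_{i1},k-1\}\big)$$
never decreases. Indeed, a buffer shrinks only when its input sends nothing. In that case either the VOQ is below $q_0$ and grows, or the buffer was at level $k$.

When output 1 serves input 1, both competing buffers are below $k$. Then $\Theta$ increases unless both rise from $k-1$ to $k$. In that case, $\Theta$ increases in the following slot unless both VOQs have reached $q_0$. If they have, at least one competing buffer is at level $k$ in every remaining slot, and input 1 is not served again.

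Since $\Theta\le4q_0+2k-2$, output 1 serves input 1 at most $4q_0+2k$ times during the event. The same holds for output 2. Allowing for the two buffers, input 1 sends at most $2(4q_0+3k)<T$ cells.

Its expected long-run sending rate is thus at most $1-\theta/T$, whatever the value of $\epsilon$. Choose $\epsilon<\theta/T$. ∎

## V. Conclusion

Finite crosspoint buffers can hold all the state that a throughput-optimal scheduler needs beyond the queue lengths. With weights normalized by the largest queue, backpressure stabilizes every admissible Bernoulli traffic at a buffer size independent of the load. We have not determined the least such size. It remains open whether a polynomial in $N$ suffices for all traffic, and whether the size must grow with $N$ at all.

## Appendix

### A. Proof of Lemma 3

We may assume that $\mathcal V$ contains a nonzero vector. Let $E$ range over the subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Let $\Pi_E$ be the projection onto the orthogonal complement of $E$. Put $\ell=\max_{v\in\mathcal V}\|v\|$, and let $\tau$ be the smallest nonzero value of $\|\Pi_Ev\|$. Define nonnegative numbers by
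$$s_0=0,\qquad s_{k+1}^2=s_k^2+1+\tau^{-2}\Big(1+\ell\sqrt{s_k^2+1}\Big)^2,\qquad\rho^2=s_d^2+1,$$
and set
$$\Psi(z)=\sum_E\big(\|\Pi_Ez\|^2-\rho^2+s_{\dim E}^2\big)_+^3 .$$

The function $\Psi$ is even, convex and twice continuously differentiable. It vanishes on the unit ball. The term $E=\{0\}$ shows that $\{\Psi\le1\}$ lies in the ball of radius $1/\delta:=\sqrt{\rho^2+1}$. Let $V$ be the norm with unit ball $\{\Psi\le1\}$. Then $\delta\|q\|\le V(q)\le\|q\|$.

Where $\Psi(z)=1$, convexity gives $\langle\nabla\Psi(z),z\rangle\ge1$. By the implicit function theorem, $V$ is twice continuously differentiable away from zero, and $\nabla V(z)$ is a positive multiple of $\nabla\Psi(z)$. It is therefore a nonnegative combination of the vectors $\Pi_Ez$ whose terms in $\Psi(z)$ are positive.

Suppose $\Psi(z)=1$ and $\langle\nabla V(z),v\rangle>0$ for some $v\in\mathcal V$. Then some $E$, of dimension $k$, satisfies
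$$\|\Pi_Ez\|^2>\rho^2-s_k^2,\qquad\langle\Pi_Ez,v\rangle>0 .$$
Thus $v\notin E$, and $E'=E+\mathbb Rv$ has dimension $k+1$. Each term of $\Psi(z)$ is at most one. The terms for $\{0\}$ and $E'$ give
$$\|z-\Pi_Ez\|^2<s_k^2+1,\qquad\|\Pi_Ez\|^2-\|\Pi_{E'}z\|^2>s_{k+1}^2-s_k^2-1 .$$
The left side of the second inequality equals $\langle\Pi_Ez,v\rangle^2/\|\Pi_Ev\|^2$. Hence $\langle\Pi_Ez,v\rangle>1+\ell\sqrt{s_k^2+1}$, and
$$\langle z,v\rangle\ge\langle\Pi_Ez,v\rangle-\ell\,\|z-\Pi_Ez\|>1\ge\delta\|z\| .$$
By homogeneity, this proves (1).

If $\mathcal V\subset\{-2,\dots,2\}^d$, then $1\le\ell\le2\sqrt d$. A nonzero $\|\Pi_Ev\|^2$ is a ratio of positive integer Gram determinants, so Hadamard's inequality gives $\tau\ge\ell^{-d}$. The recursion then yields $1/\delta\le2^{O(d^2\log d)}$. ∎

### B. Proof of Lemma 8

At a step of the cycle, put
$$X_{ij}=B_{ij}-p_j,\qquad\mu_i=\min\{u_i,\min_jX_{ij}\},\qquad\beta_j=\max_iX_{ij}.$$
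The pressure is a sum over ports, so each port's choice is within one of its best. This has two consequences.

- If input $i$ sends to $j$, then $X_{ij}\le\mu_i+3\eta$. If it idles, then $u_i\le\mu_i+3\eta$.
- If output $j$ serves $i$, then $X_{ij}\ge\beta_j-1$. If it idles, then $-p_j\ge\beta_j-1$.

Let $\mathbf 1$ be the all-ones matrix, and let $I=[-\min_jp_j,\ \min_iu_i]$. Adding the contributions of all ports gives, for every $s\in I$,
$$\langle X-s\mathbf 1,a(S)\rangle\le-Z+4N\eta,\qquad Z=\sum_j\beta_j-\sum_i\mu_i .$$

Since $\mu_i\le\beta_j$ for all $i,j$, we have $Z\ge\max\beta-\min\mu$. The interval $[\min\mu,\max\beta]$ contains every entry of $X$. It also contains $\min\{\max\beta,\min u\}$, which lies in $I$ because $B\ge0$. So the Euclidean distance $D$ from $X$ to $\{s\mathbf 1:s\in I\}$ is at most $NZ$. As $\|a(S)\|^2\le2N$,
$$D_{t+1}^2\le D_t^2-2D_t/N+10N\eta .$$
At a step ending in the largest value of $D$ on the cycle, this forces $D_t\le5N^2\eta$. Hence $D\le5N^2\eta+\sqrt{2N}\le7N^2\eta$ throughout. In particular, every entry of $X$ is within $7N^2\eta$ of the mean entry $\bar X$.

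Put $\zeta=10N^2\eta$. When input $i$ idles, $\bar X\ge u_i-\zeta$. When output $j$ idles, $\bar X\le\zeta-p_j$.

Suppose some port idles. The cycle writes as many cells as it reads, so some input and some output both idle during it. The mean $\bar X$ changes by at most one per step. It rises only when an output idles, and falls only when an input idles. Following the cycle from an idle step of each kind gives $|\bar X|\le\zeta+1$ throughout. Thus every input that ever idles has $u_i\le3\zeta$, and every such output has $p_j\le3\zeta$.

Now suppose that row $i$ has the largest line sum in $w$ and that input $i$ idles. Comparing it with the other rows gives $\max u\le3\zeta+2\eta\le4\zeta$. Some output idles, so $\sum_jp_j\le(N-1)\max p+3\zeta$. Comparing row $i$ with the column of largest $p_j$ gives
$$N\max p-N\eta\le Nu_i+\sum_jp_j+N\eta,$$
and hence $\max p\le7N\zeta$. Therefore
$$K\le\max u+\max p+\eta\le12N\zeta=120N^3\eta,$$
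contrary to the hypothesis. If the largest line is a column, exchange $u$ and $p$ in this last paragraph. ∎
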